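# Exact Error Curves for Kernel Temporal-Difference Learning: When Bootstrapping Beats Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is an old question whether temporal-difference (TD) learning uses data more efficiently than Monte Carlo regression. Exact answers are known for finite-dimensional models, while the nonparametric theory offers only worst-case bounds. We determine the error of batch kernel TD with eligibility traces, run on a single trajectory, up to a factor $1+o_{\mathbb P}(1)$ and uniformly over the stopping time. The comparison then turns on a sharp threshold. Let $s$ be the smoothness of the value function and $q\ge0$ the smoothing order of the dynamics. If $s<2+q$, optimally stopped TD is strictly better than optimally stopped Monte Carlo. In homogeneous problems with discount $\gamma$, Monte Carlo needs asymptotically $1/(1-\gamma^2)$ times as much data. If $s>2+q$, TD can saturate and lose by a power of the sample size. The proof extends the analytic functional argument of Li, Gan, Shi and Lin to the non-self-adjoint TD operator.

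## 1. Introduction

Temporal-difference learning [15] estimates a value function by fitting it to targets built from its own predictions. The alternative, Monte Carlo, is ordinary regression on the observed discounted returns. Sutton and Barto [16, §6.2] ask which of the two makes better use of limited data, and record the question as open. Both are now run with very large function classes. For wide networks in the linearized regime they become early-stopped kernel methods [3], so it is natural to pose the question for kernels.

The existing theory of kernel policy evaluation [2, 5, 6, 7] cannot decide it. That theory provides upper bounds and minimax lower bounds, but the two methods usually converge at the same rate. Ranking them requires the error of each on a given problem, including the constant.

For supervised regression, Li, Gan, Shi and Lin [11] obtained error curves of this precision. They write a spectral algorithm as a contour integral of resolvents, on a contour adapted to the regularization level, and apply ridge-type estimates along it. We observe that this argument does not need self-adjointness. It therefore reaches TD, which is not a gradient method and to which the spectral theorem does not apply.

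Let $\nu\in[0,1]$ be the trace parameter, so that $\nu=0$ is one-step TD and $\nu=1$ is Monte Carlo. Let $\hat f_\lambda$ be the estimate of the value function $V$ after $1/\lambda$ sweeps through a trajectory of length $n$. We prove that
$$\|\hat f_\lambda-V\|_{L^2}^2=(1+o_{\mathbb P}(1))\Big(\|\psi_\lambda(A)V\|_{L^2}^2+\frac1n\mathcal V_\nu(\lambda)\Big),$$
where $A$ is the population TD operator, $\psi_\lambda$ is the remainder function of the algorithm, and $\mathcal V_\nu$ is an explicit variance. For kernel eigenvalues of order $j^{-\beta}$, this has three consequences.

1. Suppose the transition operator is compact with smoothing order $q$, and $s<2+q$. Then the optimal error is strictly increasing in $\nu$. In homogeneous problems, the ratio of the TD(0) error to the Monte Carlo error tends to $(1-\gamma^2)^{s\beta/(s\beta+1)}$, whatever the dynamics.
2. If $s>2+q$, there are such dynamics for which every $\nu<1$ gives a slower rate than Monte Carlo.
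3. Without compactness, Monte Carlo can win even when $s<2$.

### 1.1. Related works

**TD versus Monte Carlo.** For finite state spaces, Singh and Dayan [14] derived recursions for the mean squared error, and Grünewälder and Obermayer [8] related both methods to the optimal unbiased estimator. The result closest to ours is that of Cheikhi and Russo [4], who found the exact asymptotic ratio of the two errors in the tabular case. For a fixed finite set of features, the approximation error is studied in [18] and the asymptotic variance in [19]. No regularization bias has to be traded against variance in these settings, and our threshold has no counterpart there.

**Kernel policy evaluation.** Regularized least-squares TD (LSTD) was analyzed in [7]. For $V$ in the RKHS and Bellman noise variance $\sigma^2$, Duan, Wang and Wainwright [6] proved that kernel LSTD has error of order $(\sigma^2/((1-\gamma)^2n))^{\beta/(\beta+1)}$, and that this is minimax. Duan and Wainwright [5] extended the analysis to multi-step methods on one trajectory. Their upper bounds already favor short look-ahead in well-specified problems. Online kernel TD is studied in [2]. These results are non-asymptotic, unlike ours, but they do not determine the error on a given problem.

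**Functional calculus.** The contour argument and the regularity condition on the kernel come from [11]. Resolvent bounds for sectorial operators are classical [9], as is their use in deterministic regularization [1]. Complex resolvent estimates also appear in a recent analysis of finite-dimensional TD(0) [10].

## 2. Preliminaries

### 2.1. Reproducing kernel Hilbert space

Let $\mu$ be a probability measure on a Polish space $\mathcal X$, and let $(e_j)_{j\ge1}$ be a real orthonormal basis of $L^2=L^2(\mu)$. We consider a kernel
$$k(x,x')=\sum_j\lambda_je_j(x)e_j(x'),\qquad \lambda_1\ge\lambda_2\ge\dots>0,$$
with RKHS $\mathcal H$. Write $k_x=k(x,\cdot)$ and $\kappa^2=\sup_xk(x,x)$.

The integral operator $T$ is given by $Te_j=\lambda_je_j$. It maps $L^2$ into $\mathcal H$, and $\langle f,Tg\rangle_{\mathcal H}=\langle f,g\rangle_{L^2}$. The space $[\mathcal H]^q=\operatorname{Ran}T^{q/2}$ carries the norm $\|T^{-q/2}\cdot\|_{L^2}$. All spaces are complexified.

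**Assumption 1 (Eigenvalue decay and regularity).** We have $\lambda_j\asymp j^{-\beta}$ with $\beta>1$. There is a constant $M$ such that, for every $u>0$,
$$\sup_x\sum_{\lambda_j\ge u}e_j(x)^2\le M\,\#\{j:\lambda_j\ge u\}.$$

The second condition holds for shift-invariant kernels on the torus and dot-product kernels on the sphere, with the uniform measure [11].

### 2.2. Markov reward process

Let $(x_i,r_i)_{i\in\mathbb Z}$ be stationary with $x_i\sim\mu$, and put $\mathcal F_i=\sigma(x_j,r_{j-1}:j\le i)$. Given $\mathcal F_i$, the law of $(r_i,x_{i+1})$ depends only on $x_i$. The transition operator $Pf(x)=\mathbb E[f(x_1)\mid x_0=x]$ is a contraction on $L^2$. For a fixed $\gamma\in(0,1)$, define
$$V(x)=\mathbb E\Big[\sum_{i\ge0}\gamma^ir_i\,\Big|\,x_0=x\Big],\qquad \delta_i=r_i+\gamma V(x_{i+1})-V(x_i),\qquad \sigma^2(x)=\mathbb E[\delta_0^2\mid x_0=x].$$
The Bellman equation says that $\mathbb E[\delta_i\mid\mathcal F_i]=0$.

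**Assumption 2 (Rewards and mixing).** The rewards are bounded, $\sigma^2(x)\ge\sigma_{\min}^2>0$, and
$$\int\|P^m(x,\cdot)-\mu\|_{\rm TV}\,d\mu(x)\le Ce^{-cm}.$$

We assume neither reversibility nor that $P$ preserves $\mathcal H$.

### 2.3. Spectral TD algorithms

We observe $x_1,r_1,\dots,x_n,r_n,x_{n+1}$. Fix $\nu\in[0,1]$ and put $a=\gamma\nu$. The eligibility trace and its stationary version are
$$\hat w_i=\sum_{m=0}^{i-1}a^mk_{x_{i-m}},\qquad w_i=\sum_{m\ge0}a^mk_{x_{i-m}}.$$
For any function $h$, let
$$\hat Ah=\frac1n\sum_{i=1}^n\big(h(x_i)-\gamma h(x_{i+1})\big)\hat w_i,\qquad \hat b=\frac1n\sum_{i=1}^nr_i\hat w_i .$$
Batch TD($\nu$) with step size $\eta$ is the iteration $f_0=0$, $f_{t+1}=f_t+\eta(\hat b-\hat Af_t)$. For $\nu=1$, the update direction telescopes to
$$\frac1n\sum_{j=1}^n\Big(\sum_{i=j}^n\gamma^{i-j}r_i+\gamma^{n+1-j}f_t(x_{n+1})-f_t(x_j)\Big)k_{x_j}.$$
This is every-visit Monte Carlo regression, with the unobserved end of each return filled in by the current estimate.

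The population version of $\hat A$ is $Ah=\mathbb E[(h(x_0)-\gamma h(x_1))w_0]$. By the Markov property, as in [18],
$$A=TB,\qquad B=I-K,\qquad K=\gamma(1-\nu)P(I-aP)^{-1},\qquad \|K\|_{L^2\to L^2}\le\gamma. \tag{2.1}$$

Fix an angle $\omega\in(\arcsin\gamma,\pi/2)$. Let $\Gamma_\lambda$ be the boundary of the triangle
$$D_\lambda=\{z\in\mathbb C:\ -\lambda/2\le\operatorname{Re}z\le4\kappa^2,\ \ |\operatorname{Im}z|\le(\operatorname{Re}z+\lambda/2)\tan\omega\}.$$
Filters are indexed by $\lambda\in\{1,\frac12,\frac13,\dots\}$.

**Assumption 3 (Analytic filter).** The function $\varphi_\lambda$ is analytic near $D_\lambda$ and real on the real axis. Put $\psi_\lambda(z)=1-z\varphi_\lambda(z)$. There are constants $E$ and $\tau\ge1$ such that, on $D_\lambda$,
$$|\varphi_\lambda(z)|\le\frac E{|z|+\lambda},\qquad|\psi_\lambda(z)|\le E\Big(\frac\lambda{|z|+\lambda}\Big)^{\tau}.$$

The estimator is $\hat f_\lambda=\varphi_\lambda(\hat A)\hat b$, where $\hat A$ acts on $\mathcal H$. In the range of $\lambda$ considered below, it is well defined with probability tending to one (Lemma 4.2). The following examples are verified in Appendix A.1.

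- *TD iteration:* $\psi_\lambda(z)=(1-\eta z)^{1/\lambda}$, with fixed $0<\eta<(1-\gamma^2)/(4\kappa^2+1)$. Here $\hat f_\lambda=f_{1/\lambda}$, and $\tau$ is arbitrary.
- *TD flow:* $\psi_\lambda(z)=e^{-z/\lambda}$, and $\tau$ is arbitrary.
- *Kernel LSTD:* $\psi_\lambda(z)=\lambda/(z+\lambda)$, and $\tau=1$.

### 2.4. Notations

Norms and inner products without a subscript refer to $L^2$, both for functions and for operators. The subscript $\mathcal H$ is used in the same way. We write $T_u=T+uI$ and $N(u)=u^{-1/\beta}$. Constants in $\lesssim$ may depend on the kernel, the process, $\gamma$, $\nu$ and the filter, but not on $n$, $\lambda$ or $z$.

## 3. Main results

### 3.1. More assumptions

The smoothness of $V$ is measured by the tail sum $\mathcal T(u)=\sum_{\lambda_j\le u}\langle V,e_j\rangle^2$.

**Assumption 4 (Source).** For some $s>0$, $\mathcal T(u)=O(u^s)$ as $u\to0$.

This holds if $V\in[\mathcal H]^s$, and it allows $V\notin\mathcal H$.

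For $q\ge0$, we call $P$ *$q$-smoothing* if it is a compact operator from $L^2$ to $[\mathcal H]^q$. Any chain with a transition density in $L^2(\mu\otimes\mu)$ is $0$-smoothing.

### 3.2. Main theorems

Define
$$\mathcal V_\nu(\lambda)=\mathbb E\big[\delta_0^2\,\|\varphi_\lambda(A)w_0\|^2\big],\qquad \mathcal E_\nu(\lambda)=\|\psi_\lambda(A)V\|^2+\frac1n\mathcal V_\nu(\lambda).$$
Fix $\theta\in(0,\beta)$ and let $\Lambda_n=\{1/t:\ t\in\mathbb N,\ 1\le t\le n^\theta\}$. As in [11], this range stops just short of the interpolation scale $n^{-\beta}$.

**Theorem 3.1 (Error curve).** Under Assumptions 1–4, for every $\nu\in[0,1]$ and every $\alpha>0$,
$$\max_{\lambda\in\Lambda_n}\frac{\big|\,\|\hat f_\lambda-V\|^2-\mathcal E_\nu(\lambda)\big|}{\mathcal E_\nu(\lambda)+n^{\alpha-1}}\longrightarrow0\quad\text{in probability}.$$
As $\lambda\to0$ we have $\mathcal V_\nu(\lambda)\asymp\lambda^{-1/\beta}$. If $s<2$, we also have $\|\psi_\lambda(A)V\|^2\lesssim\lambda^s$.

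Since $\alpha$ is arbitrary, the term $n^{\alpha-1}$ can be dropped whenever $\lambda$ is at most a fixed negative power of $n$. For smoothing dynamics, the curve simplifies.

**Theorem 3.2 (Reduction to regression).** Suppose in addition that $P$ is $q$-smoothing and that $\mathcal T(u)\asymp u^s$ with $s<\min(2+q,2\tau)$. Put
$$\sigma_\nu^2=\sum_{m\ge0}(\gamma\nu)^{2m}P^m\sigma^2 .$$
Then, as $\lambda\to0$,
$$\|\psi_\lambda(A)V\|^2\sim\|\psi_\lambda(T)V\|^2\asymp\lambda^s,\qquad \mathcal V_\nu(\lambda)\sim\int\sigma_\nu^2(x)\,\|\varphi_\lambda(T)k_x\|^2\,d\mu(x).$$

Thus TD($\nu$) follows the regression curve of [11], with the label noise variance replaced by $\sigma_\nu^2(x)$. For $\nu=0$ this is the one-step Bellman variance. For $\nu=1$ it is the variance of the whole return.

### 3.3. Discussion

Let $\mathrm{Err}_\nu=\min_{\lambda\in\Lambda_n}\|\hat f_\lambda-V\|^2$. This is the error of TD($\nu$) at the stopping time that is best for the observed trajectory.

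**TD versus Monte Carlo.** Below the threshold, bootstrapping always helps.

**Corollary 3.3.** Assume the hypotheses of Theorem 3.2, and let $\theta>\beta/(s\beta+1)$.

(a) For $0\le\nu<\nu'\le1$, there is $c>0$ such that $\mathbb P\big(\mathrm{Err}_\nu\le(1-c)\mathrm{Err}_{\nu'}\big)\to1$.

(b) Suppose the power laws are exact: as $u\to0$, $u^{-s}\mathcal T(u)$ converges, and $u^{1/\beta}\sum_{\lambda_j\ge u}e_j^2$ converges weakly in $L^2$ to a function $\varpi$. Suppose also that $v\mapsto\psi_\lambda(\lambda v)$ converges locally uniformly on $[0,\infty)$, as in all three examples. Then, in probability,
$$\frac{\mathrm{Err}_\nu}{\mathrm{Err}_1}\longrightarrow\bigg(\frac{\int\sigma_\nu^2\varpi\,d\mu}{\int\sigma_1^2\varpi\,d\mu}\bigg)^{\frac{s\beta}{s\beta+1}}.$$
If $\varpi$ or $\sigma^2$ is constant, the limit equals
$$\Big(\frac{1-\gamma^2}{1-\gamma^2\nu^2}\Big)^{\frac{s\beta}{s\beta+1}}.$$

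We call this last case *homogeneous*. It covers invariant kernels on the torus and the sphere with $\mu$ uniform and $\lambda_j\sim cj^{-\beta}$. Since the errors decay as $n^{-s\beta/(s\beta+1)}$, Monte Carlo then needs a trajectory $1/(1-\gamma^2)$ times as long to match TD(0).

The worst-case factor $(1-\gamma)^{-2}$ of [6] is absent from the TD(0) curve. There is no conflict, since our process stays fixed as $n$ grows.

**Saturation caused by bootstrapping.** In regression, early-stopped gradient descent exploits any degree of smoothness. TD does not, and the threshold $2+q$ cannot be raised.

**Theorem 3.4.** Let Assumption 1 hold, with uniformly bounded eigenfunctions of which one is constant, as on the torus. Let $q\ge0$ and $\bar s=2+q$. Let $V$ be any nonconstant real function satisfying Assumption 4 with $s>\bar s$.

There is a $q$-smoothing process with value function $V$, with $\sigma^2\equiv1$, and with transition density in $[\frac12,\frac32]$, for which the following holds. For every filter with $2\tau>s$, every $\theta\in(\beta/(\bar s\beta+1),\beta)$ and every $\nu<1$,
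$$\mathrm{Err}_\nu=n^{-\frac{\bar s\beta}{\bar s\beta+1}+o_{\mathbb P}(1)},\qquad\text{whereas}\qquad \mathrm{Err}_1=O_{\mathbb P}\big(n^{-\frac{s\beta}{s\beta+1}}\big).$$

**Dynamics without a density.** Compactness cannot be dropped either.

**Proposition 3.5.** For every $\gamma\in(0,1)$, $\beta>1$ and $s\in(1,2)$, there is a problem on the circle satisfying Assumptions 1, 2 and $\mathcal T(u)\asymp u^s$ such that, for the flow, $\mathrm{Err}_0/\mathrm{Err}_1$ converges in probability to a number greater than one. Here $\theta>\beta/(s\beta+1)$.

**The analytic functional argument.** We change the argument of [11] in two ways. Its resolvent bounds come from the spectral theorem, and ours come from the numerical range. We also use one contour for all stopping times. Each $\hat f_\lambda$ is then a mixture of the same LSTD estimators with complex penalties, which gives the uniformity in Theorem 3.1.

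## 4. Proof

### 4.1. Proof sketch

We show that $\hat A$ is close to $A$ relative to $T_\lambda$ (§4.3), and that both operators satisfy ridge-type resolvent bounds on the contour (§4.4). The deterministic variance and bias are analyzed in §4.5 and §4.6. This proves Theorem 3.2 and the last two claims of Theorem 3.1. In §4.7 we expand $(\hat A-z)^{-1}\hat b$ into its population value, a martingale and a remainder, and then integrate. The results of §3.3 are derived in the appendix.

### 4.2. Fundamental controls

Since $\lambda_j/(\lambda_j+u)\le u^{-1}\int_0^u\mathbf 1\{\lambda_j\ge v\}\,dv$, Assumption 1 gives, for all $u>0$,
$$\sup_x\|T_u^{-1/2}k_x\|_{\mathcal H}^2=\sup_x\sum_j\frac{\lambda_je_j(x)^2}{\lambda_j+u}\lesssim N(u),\qquad\sum_j\frac{\lambda_j}{\lambda_j+u}\lesssim N(u).\tag{4.1}$$
For a bounded operator $G$ on $L^2$, the expansion $k_x=\sum_j\lambda_je_j(x)e_j$ gives
$$\mathbb E\|Gk_{x_0}\|^2=\|GT\|_{\rm HS}^2,\qquad\mathbb E|\langle f,Gk_{x_0}\rangle|^2\le\|GT\|^2\|f\|^2.\tag{4.2}$$

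Let $\ell=\lceil D\log n\rceil$, where $D$ is a large constant, so that in particular $\gamma^\ell\le1/n$. Define the truncated trace $\tilde w_i=\sum_{m=0}^\ell a^mk_{x_{i-m}}$.

By Minkowski's inequality, the right sides of (4.2) remain upper bounds, up to a constant, when $k_{x_0}$ is replaced by $w_i$ or $\tilde w_i$. In the same way, $\mathbb E|\langle f,\tilde w_i\rangle_{\mathcal H}|^2\lesssim\|f\|^2$ for $f\in\mathcal H$. Finally, (4.1) gives the pathwise bounds
$$\frac{\|T_u^{-1/2}w\|_{\mathcal H}}{\sqrt{N(u)}}\lesssim\begin{cases}1,&w\in\{\hat w_i,w_i,\tilde w_i\},\\ \gamma^i+1/n,&w=\hat w_i-\tilde w_i,\\ 1/n,&w=w_i-\tilde w_i.\end{cases}\tag{4.3}$$

### 4.3. Concentrations

We use the standard blocking method [20]. Put $Y_i=(x_{i-\ell},\dots,x_{i+1},r_i)$ and $L=2\ell+1$. By the Markov property and Assumption 2, the joint law of $(Y_j)_{j\le i-L}$ and $Y_i$ is within total variation distance $Ce^{-c\ell}$ of the product law. By induction, the $Y_i$ with $1\le i\le n$ in one residue class modulo $L$ are within $Cne^{-c\ell}$ of an i.i.d. family.

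Every quantity to which we apply these facts is bounded by a power of $n$ that does not depend on $D$. For large $D$, passing to independent copies therefore changes expectations and probabilities by $O(n^{-2})$. We call this step *decoupling*.

An average over $i\le n$ is a convex combination of $L$ class averages. So for polynomially bounded $F$ with values in a Hilbert space,
$$\mathbb E\Big\|\frac1n\sum_{i=1}^nF(Y_i)-\mathbb EF(Y_0)\Big\|^2\lesssim\frac Ln\,\mathbb E\|F(Y_0)\|^2+n^{-2}.\tag{4.4}$$

We also use the operator Bernstein inequality [13; 17, Theorem 7.7.1]. Let $X_1,\dots,X_m$ be i.i.d. centered self-adjoint Hilbert–Schmidt operators with $\|X_1\|\le b$ and $\mathbb EX_1^2\preceq W$, where $W$ is trace class. Then, with probability at least $1-p$,
$$\Big\|\frac1m\sum_iX_i\Big\|\lesssim\frac{b\,\mathcal L}m+\sqrt{\frac{\|W\|\mathcal L}m},\qquad\mathcal L=\log\frac{4\operatorname{tr}W}{p\|W\|}.$$

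Set $\lambda_*=n^{-\theta}$ and $N_*=N(\lambda_*)$, so that $L^2N_*=o(n)$. Put $\Delta=\hat A-A$ and $c_0=(1-\theta/\beta)/4$.

**Lemma 4.1.**

(a) The event $\Omega_n=\{\|T_{\lambda_*}^{-1/2}\Delta T_{\lambda_*}^{-1/2}\|_{\mathcal H}\le n^{-c_0}\}$ has probability tending to one.

(b) If $u\gtrsim\lambda_*$ and $h$ is a deterministic function with $\sup|h|\lesssim n^\beta$, then
$$\mathbb E\|T_u^{-1/2}\Delta h\|_{\mathcal H}^2\lesssim\frac{N(u)\log n}n\|h\|^2+n^{-2}.$$

*Proof.* (a) Let
$$p_i=T_{\lambda_*}^{-1/2}\tilde w_i,\qquad p_i'=T_{\lambda_*}^{-1/2}(k_{x_i}-\gamma k_{x_{i+1}}),\qquad X_i=\langle p_i',\cdot\rangle_{\mathcal H}\,p_i.$$
By (4.3), the operator in question equals $\frac1n\sum_i(X_i-\mathbb EX_i)$ up to an error of norm $O(N_*/n)$.

Both $p_i$ and $p_i'$ have squared norm $O(N_*)$ and second moment operator at most $CTT_{\lambda_*}^{-1}$. Hence $\|X_i\|_{\mathcal H}\lesssim N_*$, and both $\mathbb EX_iX_i^*$ and $\mathbb EX_i^*X_i$ are at most $CN_*TT_{\lambda_*}^{-1}$. This last operator has norm of order $N_*$ and trace $O(N_*^2)$.

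Decouple each residue class and apply Bernstein's inequality, with $p=1/n$, to the centered self-adjoint dilations of the $X_i$. A union bound over the classes gives the bound $C\sqrt{N_*/n}\,\log n=o(n^{-c_0})$ with probability tending to one.

(b) Apply (4.4) to $F(Y_i)=(h(x_i)-\gamma h(x_{i+1}))T_u^{-1/2}\tilde w_i$, whose second moment is $O(N(u)\|h\|^2)$. By (4.3), replacing the traces in $\hat Ah$ and $Ah$ by $\tilde w_i$ costs $O(\sqrt{N(u)}\,\|h\|/n)$ in root mean square. ∎

### 4.4. Analytic functional calculus

Write $R(z)=(A-z)^{-1}$, $\hat R(z)=(\hat A-z)^{-1}$ and $R_0(z)=(T-z)^{-1}$. A point $z$ outside the interior of $D_\lambda$ has $|z|\gtrsim\lambda$. Parametrizing the three sides shows that, for $c>0$,
$$\oint_{\Gamma_\lambda}\frac{|dz|}{|z|}\lesssim\log\frac2\lambda,\qquad\oint_{\Gamma_\lambda}\frac{|dz|}{|z|^{1+c}}\lesssim\lambda^{-c}.\tag{4.5}$$
The second bound becomes $o(\lambda^{-c})$ if the integrand is multiplied by a fixed bounded function of $|z|$ that tends to zero at the origin.

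**Lemma 4.2.** Let $\lambda\le1$, let $z$ lie outside the interior of $D_\lambda$, and put $u=|z|$.

(a) $A-z$ is invertible on $\mathcal H$, and $\|T_u^{1/2}R(z)T_u^{1/2}\|_{\mathcal H}\lesssim1$. If $\lambda=\lambda_*$ and $n$ is large, the same holds for $\hat A$ on $\Omega_n$.

(b) $A-z$ is invertible on $L^2$, with $\|R(z)T\|\lesssim1$ and $\|R(z)f\|\lesssim\|T_u^{-1}f\|$. Moreover,
$$R(z)-R_0(z)=R(z)TKR_0(z)=R_0(z)TKR(z).\tag{4.6}$$

*Proof.* (a) Let $\|f\|_{\mathcal H}=1$ and $\zeta=\langle f,Af\rangle_{\mathcal H}=\langle f,Bf\rangle$. By (2.1), $\big|\zeta-\|f\|^2\big|\le\gamma\|f\|^2$. Therefore
$$|\arg\zeta|\le\arcsin\gamma,\qquad(1-\gamma)\|f\|^2\le|\zeta|\le2\kappa^2.$$
Either $\operatorname{Re}z\ge4\kappa^2$ or $|\arg z|\ge\omega$. In both cases,
$$|\zeta-z|\gtrsim|\zeta|+|z|\gtrsim\langle f,T_uf\rangle_{\mathcal H}.$$
Thus the numerical range of $T_u^{-1/2}(A-z)T_u^{-1/2}$ is bounded away from zero. By the Lax–Milgram lemma, this operator has an inverse of norm $O(1)$. On $\Omega_n$, replacing $A$ by $\hat A$ changes it by $O(n^{-c_0})$, because $u\gtrsim\lambda_*$.

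(b) We have $\|f\|\le\|T_u^{1/2}f\|_{\mathcal H}$ and $\|T_u^{-1/2}Tg\|_{\mathcal H}\le\|g\|$, so (a) gives $\|R(z)T\|\lesssim1$. The operator $z^{-1}(R(z)TB-I)$ is then bounded on $L^2$. It inverts $A-z$ and extends $R(z)$.

Equation (4.6) is the resolvent identity, since $T-A=TK$. It gives $\|R(z)f\|\lesssim\|R_0(z)f\|$. Finally, $|\lambda_j-z|\gtrsim\lambda_j+u$, as in (a). ∎

Consequently, for $\chi$ analytic near $D_\lambda$,
$$\chi(A)=-\frac1{2\pi i}\oint_{\Gamma_\lambda}\chi(z)R(z)\,dz$$
on both $\mathcal H$ and $L^2$. The next lemma is the source of the threshold $2+q$.

**Lemma 4.3.** Suppose $T^{-q/2}K$ is bounded on $L^2$. Then $\|\psi_\lambda(A)T^p\|\lesssim\lambda^p$ for $0\le p<\min(1+q/2,\tau)$.

The hypothesis always holds for $q=0$. It also holds if $P$ is $q$-smoothing, and for every $q$ if $\nu=1$.

*Proof.* Since $B^{-1}=I+KB^{-1}$, the operator $G_\rho=T^{-\rho}B^{-1}T^\rho$ is bounded for $0\le\rho\le q/2$. It satisfies $T^{\rho+1}=AT^\rho G_\rho$.

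Write $p=m+p'$ with $m$ an integer and $p'\in[0,1)$. Applying the last identity $m$ times gives $T^p=A^mT^{p'}G$ with $G$ bounded. By Lemma 4.2(b), $\|R(z)T^{p'}\|\lesssim|z|^{p'-1}$. Hence
$$\|\psi_\lambda(A)T^p\|\lesssim\oint_{\Gamma_\lambda}|z^m\psi_\lambda(z)|\,|z|^{p'-1}|dz|\lesssim\lambda^\tau\oint_{\Gamma_\lambda}|z|^{p-\tau-1}|dz|\lesssim\lambda^p.\qquad∎$$

### 4.5. The variance term

By Lemma 4.2(a), $\|R(z)w\|\lesssim\|T_{|z|}^{-1/2}w\|_{\mathcal H}$. Integrating, and using (4.3) and (4.5), we get
$$\|\varphi_\lambda(A)w_i\|+\|\varphi_\lambda(A)\tilde w_i\|+n\,\|\varphi_\lambda(A)(w_i-\tilde w_i)\|\lesssim\sqrt{N(\lambda)}.\tag{4.7}$$
Lemma 4.3 with $p=0$ gives
$$\varphi_\lambda(A)T=(I-\psi_\lambda(A))B^{-1},\qquad\|\varphi_\lambda(A)T\|\lesssim1.\tag{4.8}$$

**Proposition 4.4.** We have $\mathcal V_\nu(\lambda)\lesssim N(\lambda)\lesssim\mathcal V_\nu(\lambda)+1$. If $P$ is compact on $L^2$, the variance formula of Theorem 3.2 holds.

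*Proof.* The upper bound follows from (4.7), because $\delta_0$ is bounded.

For the lower bound, note that $w_0$ is $\mathcal F_0$-measurable and $k_{x_0}=w_0-aw_{-1}$. By stationarity, (4.2) and (4.8),
$$\mathcal V_\nu(\lambda)\ge\sigma_{\min}^2\,\mathbb E\|\varphi_\lambda(A)w_0\|^2\gtrsim\|\varphi_\lambda(A)T\|_{\rm HS}^2\gtrsim\|I-\psi_\lambda(A)\|_{\rm HS}^2 .$$
Lemma 4.3 with $p=\frac12$ shows that $\|\psi_\lambda(A)e_j\|\le\frac12$ whenever $\lambda_j\ge C\lambda$. For small $\lambda$, the number of such $j$ is of order $N(\lambda)$. This proves the first claim.

Now let $P$ be compact, so that $\|Ke_j\|\to0$ and $\|P^*e_j\|\to0$. By (4.6) and (4.1), as $|z|\to0$,
$$\|(R(z)-R_0(z))T\|_{\rm HS}^2\lesssim\sum_j\|Ke_j\|^2\frac{\lambda_j^2}{(\lambda_j+|z|)^2}=o(N(|z|)).$$
Integration over $\Gamma_\lambda$ gives $\|(\varphi_\lambda(A)-\varphi_\lambda(T))T\|_{\rm HS}^2=o(N(\lambda))$. By (4.2), we may therefore replace $A$ by $T$ in $\mathcal V_\nu$ at a cost $o(N(\lambda))$. What remains is
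$$\sum_jc_j\sum_{m,m'\ge0}a^{m+m'}\,\mathbb E\big[\sigma^2(x_0)\,e_j(x_{-m})\,e_j(x_{-m'})\big],\qquad c_j=\lambda_j^2\varphi_\lambda(\lambda_j)^2 .$$

For $m'>m$, the expectation equals $\langle e_j,P^{m'-m}(e_jP^m\sigma^2)\rangle$. Its modulus is at most $\|P^*e_j\|\sup\sigma^2$. Since $c_j\lesssim1$ and $\sum_jc_j\lesssim N(\lambda)$, the terms with $m\ne m'$ contribute $o(N(\lambda))$. The terms with $m=m'$ sum to
$$\sum_jc_j\int\sigma_\nu^2e_j^2\,d\mu=\int\sigma_\nu^2(x)\|\varphi_\lambda(T)k_x\|^2d\mu(x).\qquad∎$$

### 4.6. The bias term

**Proposition 4.5.** Suppose $T^{-q/2}K$ is bounded and $s<\min(2+q,2\tau)$. Then $\|\psi_\lambda(A)V\|\lesssim\lambda^{s/2}$. If moreover $P$ is compact on $L^2$, then
$$\|\psi_\lambda(A)V-\psi_\lambda(T)V\|=o(\lambda^{s/2}).$$

*Proof.* For $m\in\mathbb Z$, let $V_m$ be the projection of $V$ onto the eigenfunctions with $\lambda_j\in(2^{m-1}\lambda,2^m\lambda]$. Then $\|T^{-p}V_m\|\lesssim(2^m\lambda)^{s/2-p}$ for each $p\ge0$. Apply Lemma 4.3 with $p=0$ when $m\le0$, and with a fixed admissible $p>s/2$ when $m>0$. For some $c>0$, this yields
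$$\|\psi_\lambda(A)V_m\|+\|\psi_\lambda(T)V_m\|\lesssim2^{-c|m|}\lambda^{s/2}.\tag{4.9}$$
Summing over $m$ proves the first claim.

Now let $P$ be compact. We have $\|R_0(z)T^{1/2}\|\lesssim|z|^{-1/2}$. On the span of $e_1,\dots,e_J$ this operator is bounded uniformly in $z$, while on the orthogonal complement the norm of $K$ tends to zero as $J\to\infty$. Hence $\|KR_0(z)T^{1/2}\|=o(|z|^{-1/2})$. By (4.6) and (4.5),
$$\|(\psi_\lambda(A)-\psi_\lambda(T))T^{1/2}\|=o(\lambda^{1/2}).$$
So $\|(\psi_\lambda(A)-\psi_\lambda(T))V_m\|=o(\lambda^{s/2})$ for each fixed $m$. By (4.9) and dominated convergence, we may sum over $m$. ∎

*Proof of Theorem 3.2.* For $0\le v\le\lambda/(2E)$ we have $|1-\psi_\lambda(v)|\le Ev/\lambda\le\frac12$. Hence
$$\|\psi_\lambda(T)V\|^2\ge\tfrac14\mathcal T(\lambda/(2E))\gtrsim\lambda^s.$$
The theorem now follows from Propositions 4.4 and 4.5. ∎

### 4.7. Proof of Theorem 3.1

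Only the uniform convergence remains. Decreasing $s$ if necessary, assume $s\le1/\beta$. By Proposition 4.4, the denominator in the theorem is at least a constant times
$$\mathcal D(\lambda)=\|\psi_\lambda(A)V\|^2+\frac{N(\lambda)+n^\alpha}n .$$

We work on the single contour $\Gamma=\Gamma_{\lambda_*}$, which lies in $D_\lambda$ for every $\lambda\in\Lambda_n$. Suppose $X(z)\ge0$ is random, with $\mathbb EX(z)\le\chi(|z|)$ on $\Gamma$. Then $\oint_\Gamma\frac{X(z)}{\chi(|z|)}\frac{|dz|}{|z|}$ has mean $O(\log n)$. Therefore, simultaneously for all $\lambda\in\Lambda_n$,
$$\oint_\Gamma|\varphi_\lambda(z)|X(z)\,|dz|\le O_{\mathbb P}(\log n)\,\sup_{u>0}\frac{u\chi(u)}{u+\lambda}.\tag{4.10}$$
For $\chi(u)=u^{-p}$ with $p\in[0,1]$, the supremum is at most $\lambda^{-p}$.

**Step 1: linearization.** Put
$$\hat\xi=\hat b-\hat AV=\frac1n\sum_i\delta_i\hat w_i,\qquad\xi=\frac1n\sum_i\delta_i\tilde w_i .$$
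For $z\in\Gamma$ and $u=|z|$, let $g_z=R(z)AV\in\mathcal H$ and $h_z=V-g_z=-zR(z)V$. Since $zg_z=-Ah_z$, we have $\hat b-(\hat A-z)g_z=\hat\xi+\Delta h_z$. On $\Omega_n$ it follows that
$$\hat R(z)\hat b=g_z+R(z)\xi+\rho(z),\qquad\rho(z)=\hat R(z)\big[-\Delta R(z)\xi+(\hat\xi-\xi)+\Delta h_z\big].$$
Integrating against $-\varphi_\lambda(z)/(2\pi i)$ gives
$$\hat f_\lambda-V=-\psi_\lambda(A)V+Z_\lambda+\rho_\lambda,\qquad Z_\lambda=\varphi_\lambda(A)\xi,\tag{4.11}$$
where $\rho_\lambda$ is the corresponding integral of $\rho(z)$.

**Step 2: the remainder.** By Lemma 4.2(a), on $\Omega_n$,
$$\|\rho(z)\|\lesssim n^{-c_0}\|T_u^{-1/2}\xi\|_{\mathcal H}+\|T_u^{-1/2}(\hat\xi-\xi)\|_{\mathcal H}+\|T_u^{-1/2}\Delta h_z\|_{\mathcal H}.$$
The summands of $\xi$ are martingale differences, so $\mathbb E\|T_u^{-1/2}\xi\|_{\mathcal H}^2\lesssim N(u)/n$. The second term is $O(\sqrt{N(u)}/n)$ by (4.3).

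For the third term, Lemma 4.2 gives $\|g_z\|_{\mathcal H}\lesssim u^{-1/2}$, so that $\sup|h_z|\lesssim n^{\theta/2}$. It also gives
$$\|h_z\|^2\lesssim u^2\|T_u^{-1}V\|^2=2u^2\int_0^\infty\frac{\mathcal T(v)}{(v+u)^3}\,dv\lesssim u^s.$$
Apply Lemma 4.1(b), noting that $u^s\gtrsim1/n$. Altogether,
$$\mathbb E\big[\mathbf 1_{\Omega_n}\|\rho(z)\|\big]\lesssim\sqrt{N(u)/n}\,\big(n^{-c_0}+u^{s/2}\sqrt{\log n}\big).$$
By (4.10), uniformly in $\lambda$,
$$\|\rho_\lambda\|^2\le O_{\mathbb P}(\log^3n)\,(n^{-2c_0}+\lambda^s)\frac{N(\lambda)}n=o_{\mathbb P}(1)\,\mathcal D(\lambda).$$
The last step uses $\lambda^sN(\lambda)=N(\lambda)^{1-s\beta}\le n^{-\alpha s\beta}(N(\lambda)+n^\alpha)$.

**Step 3: the quadratic term.** Fix $z,z'\in\Gamma$. Put
$$N=N(|z|),\qquad U_i=R(z)\tilde w_i,\qquad S_i=\sum_{1\le j\le i}\delta_jU_j,$$
and define $N'$, $U_i'$, $S_i'$ from $z'$ in the same way. By Lemma 4.2, (4.2) and (4.3), we have $\|U_i\|^2\lesssim N$ and $\mathbb E|\langle f,U_i\rangle|^2\lesssim\|f\|^2$. Orthogonality of martingale increments then gives $\mathbb E\|S_i\|^2\lesssim nN$ and $\mathbb E|\langle f,S_i\rangle|^2\lesssim n\|f\|^2$. Now expand
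$$\langle S_n,S_n'\rangle=\sum_i\delta_i^2\langle U_i,U_i'\rangle+\sum_i\delta_i\langle U_i,S_{i-1}'\rangle+\sum_i\delta_i\langle S_{i-1},U_i'\rangle.$$
By (4.4), the first sum has variance $O(nLNN')$. The other two sums are martingales.

In the second sum, split $S'_{i-1}$ into $S'_{i-L}$ and at most $L$ recent terms, and decouple $U_i$ from $S'_{i-L}$. Conditioning on either factor gives
$$\mathbb E|\langle U_i,S'_{i-1}\rangle|^2\lesssim L^2NN'+n\min(N,N').$$
The third sum is symmetric. Since $L^2N_*=o(n)$, the variance of $\langle S_n,S_n'\rangle$ is $O(n^2\sqrt{NN'})$. In other words,
$$\mathbb E\big|\langle R(z)\xi,R(z')\xi\rangle-\mathbb E\langle R(z)\xi,R(z')\xi\rangle\big|\lesssim(NN')^{1/4}/n .$$

Write $\|Z_\lambda\|^2$ as a double contour integral, and use the argument for (4.10) in both variables. Uniformly in $\lambda$,
$$\big|\|Z_\lambda\|^2-\mathbb E\|Z_\lambda\|^2\big|\le O_{\mathbb P}(\log^2n)\frac{\sqrt{N(\lambda)}}n\le O_{\mathbb P}(n^{-\alpha/2}\log^2n)\,\mathcal D(\lambda).$$
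By orthogonality and (4.7), $n\,\mathbb E\|Z_\lambda\|^2=\mathcal V_\nu(\lambda)+O(N(\lambda)/n)$.

**Step 4: the cross term.** Put $d_\lambda=\psi_\lambda(A)V$. Then $\langle d_\lambda,Z_\lambda\rangle$ is an average of centered functions of the $Y_i$. By (4.7), these are $O(\sqrt{N_*}\,\|d_\lambda\|)$. By (4.2) and (4.8), their variance is $O(\|d_\lambda\|^2)$.

Decouple each class, apply the scalar Bernstein inequality, and take a union bound over the $L$ classes and the at most $n^\theta$ values of $\lambda$. With probability tending to one, for all $\lambda\in\Lambda_n$,
$$|\langle d_\lambda,Z_\lambda\rangle|\lesssim\frac{\|d_\lambda\|\log n}{\sqrt n}\le n^{-\alpha/2}(\log n)\,\mathcal D(\lambda).$$

Steps 3 and 4 show that $\|Z_\lambda-d_\lambda\|^2=\mathcal E_\nu(\lambda)+o_{\mathbb P}(1)\mathcal D(\lambda)$ uniformly. Together with Step 2 and (4.11), this proves the theorem. ∎

## 5. Conclusion

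For kernel policy evaluation with smoothing dynamics, bootstrapping replaces the variance of the return by the one-step Bellman variance. When $s<2+q$ it leaves the bias unchanged to first order, so TD beats Monte Carlo. When $s>2+q$, it can bring the roughness of the dynamics into the bias and lose in rate.

Our results concern batch, on-policy learning with fixed $\gamma$ and at most $n^\theta$ sweeps, where $\theta<\beta$. The $o(1)$ terms are not claimed to be uniform as $\gamma\to1$. Online updates, off-policy data and the boundary case $s=2+q$ are not treated.

## Appendix A. Omitted proofs

### A.1. Analytic filter functions

For $z\in D_\lambda$, put $y=\operatorname{Re}z+\lambda/2$. Then $|z+\lambda/2|\le y/\cos\omega$, and $|z|+\lambda\asymp y+\lambda$.

For LSTD, it suffices to note that $|z+\lambda|\ge y+\lambda/2$.

For the flow, $|\psi_\lambda(z)|=e^{1/2-y/\lambda}$.

For the iteration, choose $\omega$ so that $\eta(4\kappa^2+1)\le\cos^2\omega$. Then $|1-\eta(z+\lambda/2)|^2\le1-\eta y$. Hence $|1-\eta z|\le e^{\eta(\lambda-y)/2}$ and $|\psi_\lambda(z)|\le e^{\eta/2-\eta y/(2\lambda)}$.

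In the last two cases, the bound on $\psi_\lambda$ thus holds for every $\tau$. The formulas $\varphi_\lambda(z)=\int_0^{1/\lambda}e^{-tz}dt$ and $\varphi_\lambda(z)=\eta\sum_{0\le m<1/\lambda}(1-\eta z)^m$ give $|\varphi_\lambda|\lesssim1/\lambda$. The formula $\varphi_\lambda=(1-\psi_\lambda)/z$ gives $|\varphi_\lambda|\lesssim1/|z|$.

### A.2. Proof of Corollary 3.3

First, $\psi_\lambda(A)V\ne0$ for each fixed $\lambda$. Otherwise $V=A^m\varphi_\lambda(A)^mV$ for every $m$. Since $A$ maps $[\mathcal H]^\rho$ into $[\mathcal H]^{\min(\rho,q)+2}$, this would give $V\in[\mathcal H]^{2+q}$, contradicting $\mathcal T(u)\asymp u^s$.

So the minimizers of $\mathcal E_\nu$ over $\Lambda_n$ tend to zero. For small $\lambda$, the two terms of $\mathcal E_\nu$ have orders $\lambda^s$ and $\lambda^{-1/\beta}/n$. Hence the minimizers have order $n^{-\beta/(s\beta+1)}$, and both terms there have order $n^{-s\beta/(s\beta+1)}$. Theorem 3.1 with $\alpha<1/(s\beta+1)$ gives
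$$\mathrm{Err}_\nu=(1+o_{\mathbb P}(1))\min_{\Lambda_n}\mathcal E_\nu .$$

(a) We have $\sigma_{\nu'}^2-\sigma_\nu^2\ge\gamma^2(\nu'^2-\nu^2)\sigma_{\min}^2\ge c\,\sigma_{\nu'}^2$. Evaluate both curves at a minimizer of $\mathcal E_{\nu'}$. By Theorem 3.2, the biases agree to first order, and the variance for $\nu$ is smaller by a fixed fraction.

(b) The measures $\lambda^{-s}d\mathcal T(\lambda v)$ converge vaguely on $(0,\infty)$ to a multiple of $d(v^s)$. Consider also the measures with mass $\lambda^{1/\beta}\int\sigma_\nu^2e_j^2\,d\mu$ at each point $\lambda_j/\lambda$. Their mass on $[v,\infty)$ is $O(v^{-1/\beta})$, and it converges to $v^{-1/\beta}\int\sigma_\nu^2\varpi\,d\mu$.

Integrate $\psi_\lambda(\lambda v)^2\lesssim(1+v)^{-2\tau}$ against the first family, and $(1-\psi_\lambda(\lambda v))^2\lesssim\min(1,v^2)$ against the second. These bounds make the contributions near $0$ and $\infty$ uniformly small. By Theorem 3.2, as $\lambda\to0$,
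$$\mathcal E_\nu(\lambda)=(1+o(1))\Big(c_1\lambda^s+\frac{c_2\lambda^{-1/\beta}}n\int\sigma_\nu^2\varpi\,d\mu\Big),$$
where $c_1,c_2>0$ do not depend on $\nu$. The minimum is therefore asymptotic to
$$c_3\Big(\frac1n\int\sigma_\nu^2\varpi\,d\mu\Big)^{\frac{s\beta}{s\beta+1}},$$
with $c_3$ independent of $\nu$.

If $\varpi$ or $\sigma^2$ is constant, then $\int\varpi P^m\sigma^2d\mu$ does not depend on $m$. So $\int\sigma_\nu^2\varpi\,d\mu$ is proportional to $1/(1-\gamma^2\nu^2)$. ∎

### A.3. Proof of Theorem 3.4

*Construction.* Put $v=T^{-1}V$. It is nonconstant and satisfies $|\langle v,e_j\rangle|\lesssim\lambda_j^{(s-2)/2}$. Let $u_m=\lambda_{2^m}$ and
$$g=\sum_{m\ge m_0}m^{-2}u_m^{q/2}e_{2^m},$$
where $m_0$ is large enough to exclude the constant eigenfunction. Then $g$ is bounded, has mean zero, and lies in $[\mathcal H]^q$.

Since $s-2>q$, comparing coefficients shows that $1,v,g$ are linearly independent. So there is a bounded real $h$ with $\langle h,1\rangle=\langle h,g\rangle=0$ and $\langle h,v\rangle\ne0$. Scale it so that $\sup|g|\sup|h|\le\frac12$.

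Take the transition density $1+g(x)h(x')$, and the rewards $r_i=V(x_i)-\gamma V(x_{i+1})+\epsilon_i$ with independent uniform signs $\epsilon_i$. The measure $\mu$ is invariant, the value function is $V$, and $\delta_i=\epsilon_i$. We have
$$Pf=\langle1,f\rangle+\langle h,f\rangle g,\qquad P^2f=\langle1,f\rangle.$$
Hence Assumption 2 holds, $P$ is $q$-smoothing, and
$$Kf=\gamma(1-\nu)\Big(\frac{\langle1,f\rangle}{1-a}+\langle h,f\rangle g\Big).$$

*Lower bound on the bias.* Let $y_\lambda=\varphi_\lambda(A)V$. Then
$$\psi_\lambda(A)V=T(v-y_\lambda+Ky_\lambda).$$
We need two facts about $y_\lambda$.

First, $V=AB^{-1}v$, so $y_\lambda=(I-\psi_\lambda(A))B^{-1}v$. By Lemma 4.3 with $p=0$ and $p=\frac12$, $\psi_\lambda(A)\to0$ strongly. As $h$ is orthogonal to the range of $K$, it follows that $\langle h,y_\lambda\rangle\to\langle h,B^{-1}v\rangle=\langle h,v\rangle\ne0$.

Second, (4.6) gives
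$$T^{-1-q/2}R(z)V=R_0(z)\big[T^{-1-q/2}V+T^{-q/2}KR(z)Tv\big].$$
This has norm $O(1/|z|)$, so $\|T^{-1-q/2}y_\lambda\|\lesssim1/\lambda$ by (4.5).

Taking the coefficient of $e_{2^m}$, we obtain
$$\|\psi_\lambda(A)V\|\ge u_m^{1+q/2}\Big(\frac{\gamma(1-\nu)|\langle h,y_\lambda\rangle|}{m^2}-Cu_m^{(s-\bar s)/2}-\frac{Cu_m}\lambda\Big).\tag{A.1}$$
For small $\lambda$, choose $m$ with $u_m\asymp\lambda/\log^3(1/\lambda)$. Then $m\asymp\log(1/\lambda)$ and the first term dominates. Hence $\|\psi_\lambda(A)V\|^2\ge\lambda^{\bar s+o(1)}$.

The bias is also nonzero for each fixed $\lambda$. If it vanished, then $By_\lambda=v$ and so $\langle h,y_\lambda\rangle=\langle h,v\rangle\neq0$. This contradicts (A.1) for large $m$.

*Conclusion.* Proposition 4.5, applied with any exponent below $\bar s$, gives the matching upper bound on the bias. Since $\mathcal V_\nu\asymp\lambda^{-1/\beta}$,
$$\min_{\Lambda_n}\mathcal E_\nu=n^{-\bar s\beta/(\bar s\beta+1)+o(1)}\qquad(\nu<1).$$
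For $\nu=1$ we have $K=0$, and Proposition 4.5 gives a squared bias $O(\lambda^s)$. Both claims now follow from Theorem 3.1 with $\alpha<1/(s\beta+1)$. ∎

### A.4. Proof of Proposition 3.5

On $\mathbb R/\mathbb Z$ with Lebesgue measure, take a shift-invariant kernel with eigenvalue $(1+j)^{-\beta}$ at frequency $j\ge0$. Let
$$V(x)=\sum_{j\ge2\text{ even}}j^{-(s\beta+1)/2}\cos(2\pi jx).$$
The chain moves from $x$ to $x+\frac12$ with probability $p<1$, and otherwise to a uniform point. Choose the rewards as in A.3.

On nonzero even frequencies $P$ acts as $p$, and on odd frequencies as $-p$. Put $b_\pm=1\mp\gamma p$. The variance of $\sum_m\gamma^me_j(x_{-m})$ on these two classes is
$$\frac{1\pm\gamma p}{(1-\gamma^2)(1\mp\gamma p)}=\frac{1-\gamma^2p^2}{(1-\gamma^2)\,b_\pm^2}.$$
For $\nu=0$, the operator $A$ acts on them as $b_\pm T$. Apply the computation in A.2 to each parity separately. With $\lambda'=\lambda/b_+$, and the same constants $c_1,c_2>0$ in both lines,
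$$\mathcal E_1(\lambda)\sim c_1\lambda^s+\frac{c_2\lambda^{-1/\beta}}n\cdot\frac{1-\gamma^2p^2}{1-\gamma^2}\big(b_+^{-2}+b_-^{-2}\big),$$
$$\mathcal E_0(\lambda)\sim c_1\lambda'^s+\frac{c_2\lambda'^{-1/\beta}}n\big(b_+^{-2}+b_-^{-2}(b_-/b_+)^{1/\beta}\big).$$
Minimizing and using Theorem 3.1,
$$\frac{\mathrm{Err}_0}{\mathrm{Err}_1}\longrightarrow\bigg(\frac{1-\gamma^2}{1-\gamma^2p^2}\cdot\frac{b_+^{-2}+b_-^{-2}(b_-/b_+)^{1/\beta}}{b_+^{-2}+b_-^{-2}}\bigg)^{\frac{s\beta}{s\beta+1}}.$$
This exceeds one when $p$ is close to one. ∎

## References

1. A. B. Bakushinsky, M. Yu. Kokurin. *Iterative Methods for Approximate Solution of Inverse Problems.* Springer, 2004.
2. E. Berthier, Z. Kobeissi, F. Bach. A non-asymptotic analysis of non-parametric temporal-difference learning. NeurIPS, 2022.
3. Q. Cai, Z. Yang, J. D. Lee, Z. Wang. Neural temporal-difference learning converges to global optima. NeurIPS, 2019.
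4. D. Cheikhi, D. Russo. On the statistical benefits of temporal difference learning. ICML, 2023.
5. Y. Duan, M. J. Wainwright. Policy evaluation from a single path: multi-step methods, mixing and mis-specification. arXiv:2211.03899.
6. Y. Duan, M. Wang, M. J. Wainwright. Optimal policy evaluation using kernel-based temporal difference methods. *Ann. Statist.* 52, 2024.
7. A. Farahmand, M. Ghavamzadeh, C. Szepesvári, S. Mannor. Regularized policy iteration with nonparametric function spaces. *JMLR* 17, 2016.
8. S. Grünewälder, K. Obermayer. The optimal unbiased value estimator and its relation to LSTD, TD and MC. *Mach. Learn.* 83, 2011.
9. T. Kato. *Perturbation Theory for Linear Operators.* Springer, 1966.
10. Z. Kobeissi, É. Berthier. Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d. samples. arXiv:2606.05967.
11. Y. Li, W. Gan, Z. Shi, Q. Lin. Generalization error curves for analytic spectral algorithms under power-law decay. arXiv:2401.01599. Its saturation results extend [12].
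12. Y. Li, H. Zhang, Q. Lin. On the saturation effect of kernel ridge regression. ICLR, 2023.
13. S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127, 2017.
14. S. Singh, P. Dayan. Analytical mean squared error curves for temporal difference learning. *Mach. Learn.* 32, 1998.
15. R. S. Sutton. Learning to predict by the methods of temporal differences. *Mach. Learn.* 3, 1988.
16. R. S. Sutton, A. G. Barto. *Reinforcement Learning: An Introduction*, 2nd ed. MIT Press, 2018.
17. J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.
18. J. N. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control* 42, 1997.
19. T. Ueno, S. Maeda, M. Kawanabe, S. Ishii. Generalized TD learning. *JMLR* 12, 2011.
20. B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22, 1994.
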